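# The Universal Rates of Polar Information Sets over Arbitrarily Arranged B-DMCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alsan showed that a polar code designed for a channel $V$ stays reliable over every non-stationary sequence of channels that dominate $V$ in the symmetric convex ordering. We determine how far the resulting rate $I(V)$ can be improved. Suppose that the code designer knows a list of $N=2^n$ binary-input channels, that only the decoder knows their arrangement, and that the frozen bits are uniformly random. We find the largest rate of a reliable information set, up to $o(1)$ and with strong converses, in two cases: maximum likelihood decoding of an arbitrary list, and successive cancellation decoding of a list that is a chain in the ordering. For example, let $m$ uses of a channel $W$ be replaced by a channel $V$ that it dominates, where $0<I(V)<I(W)$. The best rate falls from $I(W)$ to $I(V)$ at $m=N^{1/2+o(1)}$ under successive cancellation, and at $m=N2^{-\Theta(\sqrt n)}$ under maximum likelihood. The main tool is a cut-set theorem for Reed–Muller codes over arbitrary non-stationary binary-input channels.

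**Index Terms.** Polar coding, symmetric convex ordering, non-stationary memoryless channels, universality, Reed–Muller codes.

## I. Introduction

Let us recall what the designer of a polar code has to choose. Starting from $N=2^n$ independent binary-input discrete memoryless channels (B-DMCs), $n$ stages of Arıkan's transform [1] synthesize one channel for each index $s\in\{+,-\}^n$. The designer selects an information set $\mathcal A\subseteq\{+,-\}^n$ and freezes the other inputs. The original channels need not be identical for polarization to occur [2]. If the designer knows which channel is used at which time, a modified construction reaches the average capacity [3].

The situation changes when one information set must serve many sequences of channels. Alsan [4] proved that the transform of two possibly different channels preserves the symmetric convex ordering. She deduced that the information set designed for $V$ is good for every sequence whose members dominate $V$ [4, Corollary 3], and noted that this generally loses rate. The less noisy ordering also nests information sets [5], [6], but it too gives the rate of a single design channel. That rate is the same whether the worst channel is used once or $N$ times.

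It is therefore natural to tell the designer how often each channel occurs, and to ask what can be gained by a better information set or a better decoder. In this paper we answer both questions. A vanishing fraction of mildly degraded channel uses already makes the rate of [4] optimal under every decoder. When these uses are rarer still, the rate can be improved, and we compute by how much.

## II. Overview of the Results

For a B-DMC $W$, let $\Delta_W=\frac{W(Y|0)-W(Y|1)}{W(Y|0)+W(Y|1)}$, where $Y$ is the output under a uniform input. We write $I(W)$ for the symmetric capacity in bits, $Z(W)=\mathbb E\sqrt{1-\Delta_W^2}$ for the Bhattacharyya parameter, and $T(W)=\mathbb E|\Delta_W|$ for the variational distance.

We write $V\prec W$ if $\mathbb Ef(\Delta_V)\le\mathbb Ef(\Delta_W)$ for all convex even $f$. This is the symmetric convex ordering. The parameters $I$, $T$ and $1-Z$ are nondecreasing in it. By [4, Theorem 1],

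$$V_1\prec W_1,\ \ V_2\prec W_2\quad\Longrightarrow\quad\langle V_1,V_2\rangle^\pm\prec\langle W_1,W_2\rangle^\pm, \tag{1}$$

where $\langle\cdot,\cdot\rangle^\pm$ is the polar transform of two independent channels.

We label the positions of a codeword by $i=(i_1,\dots,i_n)\in\mathbb F_2^n$. Stage $\ell$ of the transform combines positions that differ only in coordinate $\ell$. The generator row of index $s$ is then the evaluation vector of the monomial $\prod_{\ell:\,s_\ell=-}i_\ell$.

Let $w(s)$ be the number of plus signs of $s$. The information set $\mathcal A_d=\{s:w(s)\ge d\}$ generates the Reed–Muller code $\mathcal R_d$ of polynomials of degree at most $n-d$. Its rate is $\beta(n,d)$, where

$$\beta(k,d)=2^{-k}\sum_{\ell\ge d}\binom k\ell .$$

We will use that $\beta(n,d)-\beta(n,d+1)\le n^{-1/2}$.

**Definition 1.** A *list* consists of B-DMCs $V_1,\dots,V_N$ whose symmetric capacities $I_m=I(V_m)$ satisfy $I_1\le\dots\le I_N$. It is a *chain* if $V_1\prec\dots\prec V_N$. An *arrangement* $\mathbf W=(W_i)$ assigns the members of the list bijectively to the positions. We denote by $P_{\rm ML}(\mathcal A)$ and $P_{\rm SC}(\mathcal A)$ the largest block error probability, over all arrangements, under maximum likelihood (ML) and successive cancellation (SC) decoding.

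The decoder knows the arrangement and the frozen bits. As in [1], error probabilities are averaged over uniform messages and uniform frozen bits. For symmetric channels the frozen values are immaterial. Since all arrangements are allowed, a fixed interleaver changes nothing.

Our answers are the two numbers

$$R_{\rm ML}=\max\bigl\{\beta(n,d):\ d\ge0,\ \ \beta(k,d)\le I_{2^k}\text{ for all }k=0,\dots,n\bigr\}, \tag{2}$$

$$R_{\rm SC}=2^{-n}\sum_{k=0}^n\binom nk I_{2^k}. \tag{3}$$

Theorem 2 will show that, for every list, $R_{\rm ML}$ is the best rate of an information set under ML decoding, and that a Reed–Muller set attains it. Theorem 3 will show that, for every chain, $R_{\rm SC}$ is the best rate under SC decoding. Both hold up to an error that tends to zero uniformly over the lists. For comparison, the method of [4] gives the rate $I_1$ for a chain.

Suppose, for instance, that the list has $m$ copies of $V$ and $N-m$ copies of $W$, where $V\prec W$ and $0<I(V)<I(W)$. For any fixed $\gamma>0$, the limiting rates are as follows.

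| Number of uses of $V$ | SC decoding | ML decoding |
|---|---|---|
| $m\le N^{1/2-\gamma}$ | $I(W)$ | $I(W)$ |
| $N^{1/2+\gamma}\le m\le N^{1-\gamma}$ | $I(V)$ | $I(W)$ |
| $m\ge N2^{-o(\sqrt n)}$ | $I(V)$ | $I(V)$ |

The main difficulty is the achievability of (2). The capacity proofs for Reed–Muller codes in [7]–[10] rely on the symmetries of the code, and an arbitrary arrangement destroys these symmetries. Section III develops an argument that does not use them. Sections IV and V establish (2) and (3). Section VI finds the exact shape of the two transitions in the table, and Section VII relates the results to earlier work.

## III. A Cut-Set Theorem for Reed–Muller Codes

In this section $(W_i)$ is an arbitrary sequence of $N$ B-DMCs. For a set $S$ of positions, put $I(S)=\sum_{i\in S}I(W_i)$. For a linear code $\mathcal C$, let $\mathcal C(S)$ be the subcode of words that vanish outside $S$.

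Choosing uniform frozen bits amounts to adding to the codeword a uniform word known to the decoder. This replaces each $W_i$ by its symmetrized version $(y,z|x)\mapsto\frac12W_i(y|x\oplus z)$, which has the same symmetric capacity. For ML decoding we may therefore assume that the code is linear and that all channels are symmetric, and we do so throughout the section.

Each output alphabet then has an involution that exchanges the two input laws. For a binary word $c$, let $c\cdot y$ be the result of applying these involutions to $y$ at the positions where $c$ is one. The output for a codeword $X$ can be written $Y=X\cdot Y^0$. Here the variables $Y^0_j\sim W_j(\cdot|0)$ are independent of each other and of $X$.

The first lemma turns weak information about a bit into almost complete information, at the cost of a small decrease in the degree.

**Lemma 1.** Let $t\ge1$ and $t^2\le d\le n$, and fix a position $i$. Suppose that, for $X$ uniform on $\mathcal R_{d-t^2}$, the channel from $X_i$ to $(Y_j)_{j\ne i}$ has variational distance at least $\mu>0$. Then, for $X$ uniform on $\mathcal R_d$, the bit $X_i$ can be estimated from $(Y_j)_{j\ne i}$ with error probability at most

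$$\theta=5\mu^{-2}\exp(-2^t\mu^2/8). \tag{4}$$

*Proof.* All output vectors in this proof omit position $i$. Define

$$F(y)=\operatorname{sgn}\sum_{c\in\mathcal R_{d-t^2}}(-1)^{c_i}\prod_{j\ne i}W_j(y_j|c_j)\ \in\{-1,0,1\}.$$

By linearity of the code and symmetry of the channels,

$$F(c\cdot y)=(-1)^{c_i}F(y)\qquad\text{for }c\in\mathcal R_{d-t^2}. \tag{5}$$

Hence $\mathbb EF(Y^0)=\mathbb E[(-1)^{X_i}F(Y)]$ for $X$ uniform on this code. The right side is the variational distance in the hypothesis, so $\mathbb EF(Y^0)\ge\mu$. For a set $J$ of positions other than $i$, let

$$F_J(y)=\mathbb E\,F(y_J,Y^0_{J^c}).$$

*The estimator.* Choose $g_1,\dots,g_t$ independently and uniformly among the polynomials of degree at most $t$ that equal one at $i$. Put $g=g_1\cdots g_t$ and $J(g)=\{j\ne i:g(j)=1\}$.

If $c\in\mathcal R_d$, then the pointwise product $gc$ belongs to $\mathcal R_{d-t^2}$. It agrees with $c$ on $J(g)\cup\{i\}$ and vanishes elsewhere. Applying (5) to $gc$ gives

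$$F_{J(g)}(c\cdot y)=(-1)^{c_i}F_{J(g)}(y).$$

The average $G=\mathbb E_gF_{J(g)}$ satisfies the same identity. We estimate $(-1)^{X_i}$ by the sign of $G(Y)$. The error probability is at most $\mathbb P[G(Y^0)\le0]$.

*Comparison with independent sampling.* Let $M=2^t$. Let $G_0=\mathbb E_JF_J$, where $J$ contains each position other than $i$ independently with probability $1/M$. From now on, all functions are evaluated at $Y^0$.

Use the orthogonal (Efron–Stein) decomposition $F=\sum_KF^{=K}$ on this product space, for which $F_J=\sum_{K\subseteq J}F^{=K}$ [11, Ch. 8]. It gives

$$G-G_0=\sum_K\Bigl(\mathbb P[K\subseteq J(g)]-M^{-|K|}\Bigr)F^{=K}.$$

The dual of the code of polynomials of degree at most $t$ has no nonzero word of weight less than $2^{t+1}$. The values of a uniform such polynomial at any $M+1$ distinct points are therefore independent and uniform. Consequently the coefficient above vanishes when $|K|\le M$. When $|K|>M$, it is a difference of two numbers in $[0,M^{-M}]$. Since $\mathbb EF^2\le1$, orthogonality yields

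$$\mathbb E(G-G_0)^2\le M^{-2M}\le e^{-M}. \tag{6}$$

*Concentration.* Assign each position other than $i$, independently and uniformly, to one of $M$ classes $J_1,\dots,J_M$. Then $G_0$ is the average of $M^{-1}\sum_aF_{J_a}$ over this random partition.

For a fixed partition, the variables $F_{J_a}$ are independent, lie in $[-1,1]$, and have mean $\mathbb EF$. Hoeffding's lemma, together with Jensen's inequality over the partition, gives

$$\mathbb E\,e^{-\lambda(G_0-\mathbb EF)}\le e^{\lambda^2/(2M)}\qquad(\lambda>0).$$

Thus $\mathbb P[G_0\le\mu/2]\le e^{-M\mu^2/8}$. By (6), $\mathbb P[|G-G_0|\ge\mu/2]\le4\mu^{-2}e^{-M}$. The sum of these two bounds is at most $\theta$. ∎

The next lemma shows that a lack of weak information forces a large subcode.

**Lemma 2.** Let $X$ be uniform on a linear code $\mathcal C$ that contains the all-one word. For $i\in S$, let $T_i^S$ be the variational distance of the channel from $X_i$ to $O_i=(Y_{S\setminus\{i\}},X_{S^c})$. Then

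$$\dim\mathcal C(S)\ge\sum_{i\in S}(1-T_i^S)\,I(W_i).$$

Moreover, $\dim\mathcal C(S)\ge1$ if some $T_i^S<1$.

*Proof.* By the chain rule, and because conditioning reduces entropy,

$$\dim\mathcal C(S)=H(X|X_{S^c})\ge I(X;Y_S|X_{S^c})\ge\sum_{i\in S}\bigl(H(Y_i|O_i)-H(Y_i|X_i)\bigr).$$

The bit $X_i$ is uniform, and $O_i-X_i-Y_i$ is a Markov chain. A binary-input channel of variational distance $T$ is a degraded version of the erasure channel with erasure probability $1-T$: on an erasure, output a sample from the normalized minimum of its two laws. Therefore

$$H(Y_i|O_i)\ge T_i^S\,H(Y_i|X_i)+(1-T_i^S)\,H(Y_i),$$

which proves the inequality. Finally, if $\mathcal C(S)=\{0\}$, then $X_{S^c}$ determines $X$ and every $T_i^S$ equals one. ∎

We can now state the main result of the section.

**Theorem 1.** Let $n\ge2$, $t\ge1$, $t^2\le d\le n$ and $0<\eta\le1$. Suppose that

$$(1+\eta)\dim\mathcal R_{d-t^2}(S)\le I(S)\qquad\text{for every set }S\text{ of positions}. \tag{7}$$

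Then the ML block error probability of $\mathcal R_d$ over $(W_i)$ is at most

$$\exp\bigl(10n^2/\eta-\eta^22^t/128\bigr).$$

*Proof.* Put $\mu=\eta/4$, let $\theta$ be as in (4), and let $L=\lceil\ln(N+1)/\ln(1+\mu)\rceil$. Let $p_i$ be the smallest error probability for estimating $X_i$ from all of $Y$, when $X$ is uniform on $\mathcal R_d$. Consider the increasing family of sets

$$B_k=\{i:\ p_i>\theta(N+1)^{L-k}\},\qquad k=0,\dots,L.$$

We claim that $B_0$ is empty.

Suppose that it is not. The numbers $1+I(B_k)$ lie in $[1,N+1]$, so some $k<L$ satisfies

$$1+I(B_{k+1})\le(1+\mu)\bigl(1+I(B_k)\bigr). \tag{8}$$

Put $S=B_{k+1}$ and $\lambda=\theta(N+1)^{L-k-1}\ge\theta$. Then $p_j\le\lambda$ for $j\notin S$, while $p_i>(N+1)\lambda$ for $i\in B_k$.

Define $T_i^S$ as in Lemma 2 for the code $\mathcal R_{d-t^2}$. Suppose that $T_i^S\ge\mu$ for some $i\in B_k$. Apply Lemma 1 to the sequence in which every channel outside $S$ is replaced by a noiseless one. For $X\in\mathcal R_d$, it gives an estimate of $X_i$ from $(Y_{S\setminus\{i\}},X_{S^c})$ with error probability at most $\theta$. Replace each $X_j$, $j\notin S$, by its best estimate from $Y$. This shows that

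$$p_i\le\theta+N\lambda\le(N+1)\lambda,$$

a contradiction. Hence $T_i^S<\mu$ throughout the nonempty set $B_k$.

By Lemma 2, the dimension $D=\dim\mathcal R_{d-t^2}(S)$ satisfies $D\ge1$ and $D\ge(1-\mu)I(B_k)$. Together with (8), this gives

$$I(S)\le(1+\mu)I(B_k)+\mu\le\Bigl(\frac{1+\mu}{1-\mu}+\mu\Bigr)D<(1+\eta)D.$$

This contradicts (7) and proves the claim.

The block error probability is thus at most $\sum_ip_i\le\theta(N+1)^{L+1}$. Since $\ln(N+1)\le n$ and $\ln(1+\mu)\ge\eta/5$, we have $(N+1)^{L+1}\le e^{6n^2/\eta}$. Also $5\mu^{-2}=80/\eta^2\le e^{4n^2/\eta}$. Substituting in (4) completes the proof. ∎

For fixed $\eta$, the choice $t=\lceil3\log_2n\rceil$ already makes the bound vanish. So the theorem gives up only $O(\log^2n)$ in the degree, whereas the rate changes on the scale $\sqrt n$.

In the other direction, no linear code survives a substantial violation of a cut-set inequality. This is the usual strong converse argument, which we need in a form that allows very small capacities.

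**Proposition 1.** Let $\mathcal C$ be a linear code and $0<\eta<1$. Suppose that $D=\dim\mathcal C(S)\ge1$ and $I(S)\le(1-\eta)D$. Then the probability of correct decoding is at most

$$12/(\eta^2D)+2^{-\eta D/2}.$$

*Proof.* Reveal $X_{S^c}$ to the decoder, which leaves $2^D$ equally likely words. Let $q_j$ be the output law of $W_j$ under a uniform input, and put

$$\imath_j=\log_2\frac{W_j(Y_j|X_j)}{q_j(Y_j)}.$$

Given $X$, these variables are independent. By symmetry their laws do not depend on $X$, and $\mathbb E\imath_j=I(W_j)$. The inequality $u\ln^2u\le(u-1)^2$ and Pinsker's inequality give

$$\mathbb E\imath_j^2\le\frac{\mathbb E\Delta_{W_j}^2}{\ln^22}\le\frac{2I(W_j)}{\ln2}\le3I(W_j).$$

For any $\gamma$, the probability of decoding correctly and having $\sum_{j\in S}\imath_j\le\gamma$ is at most $2^{\gamma-D}$. Indeed, the decoding regions are disjoint, and on this event the likelihood is at most $2^\gamma\prod_{j\in S}q_j$. Take $\gamma=I(S)+\eta D/2$, and bound $\mathbb P[\sum_{j\in S}\imath_j>\gamma]$ by Chebyshev's inequality. ∎

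## IV. The Universal Rate under Maximum Likelihood Decoding

It remains to understand how large a subcode can be supported on few positions. For Reed–Muller codes we use Wei's theorem [12], in the form given in [13]:

> Let $a_1<a_2<\cdots$ be the integers in $[0,N)$ with at least $d$ ones in their binary expansion. The smallest support of an $h$-dimensional subcode of $\mathcal R_d$ has size $a_h+1$.

**Lemma 3.** If $k\le n$ and $|S|\le2^k$, then $\dim\mathcal R_d(S)\le|S|\,\beta(k,d)$.

*Proof.* By Wei's theorem, the dimension is at most the number of integers in $[0,|S|)$ with at least $d$ ones. Identify $[0,2^k)$ with $\{0,1\}^k$. The interval $[0,|S|)$ is a decreasing set, and having at least $d$ ones is an increasing property. By Harris's inequality, these events are negatively correlated under the uniform law, which is the claim. ∎

The next lemma shows that no other information set does better on sets of size $2^k$.

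**Lemma 4.** Let $0\le k,d\le n$, and let $\mathcal A$ have rate $R\ge\beta(n,d)$. The code generated by $\mathcal A$ has a subcode of dimension at least

$$2^k\beta(k,d)\,\frac{R}{\beta(n,d)}$$

supported on $2^k$ positions. Furthermore, $\beta(k,d)/\beta(n,d)$ is nonincreasing in $d$.

*Proof.* Choose $K\subseteq\{1,\dots,n\}$ uniformly with $|K|=k$, and let

$$S_K=\{i:\ i_\ell=1\text{ for all }\ell\notin K\}.$$

The row of index $s$ is supported on $S_K$ when all plus signs of $s$ lie in $K$. This has probability $\phi(s)=\binom k{w(s)}/\binom n{w(s)}$, which is nonincreasing in $w(s)$.

Thus $\mathcal A_d$ carries the $|\mathcal A_d|$ smallest values of $\phi$. Since $|\mathcal A|\ge|\mathcal A_d|$,

$$\frac1{|\mathcal A|}\sum_{s\in\mathcal A}\phi(s)\ \ge\ \frac1{|\mathcal A_d|}\sum_{s\in\mathcal A_d}\phi(s)=\frac{2^k\beta(k,d)}{N\beta(n,d)}. \tag{9}$$

The rows are linearly independent, so some $S_K$ proves the first assertion. Taking $\mathcal A=\mathcal A_{d'}$ with $d'\le d$ in (9) proves the second. ∎

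**Theorem 2.** For every $\epsilon\in(0,1)$ there is an $n_0$ such that the following hold for every $n\ge n_0$ and every list.

1. Some Reed–Muller information set $\mathcal A_d$ has rate at least $R_{\rm ML}-\epsilon$ and satisfies $P_{\rm ML}(\mathcal A_d)\le\exp\bigl(-2^{\sqrt\epsilon\,n^{1/4}/3}\bigr)$.
2. Every information set $\mathcal A$ of rate at least $R_{\rm ML}+\epsilon$ satisfies $P_{\rm ML}(\mathcal A)\ge1-\epsilon$.

*Proof.* Let $d^*\le n+1$ be the smallest $d$ admissible in (2), so that $R_{\rm ML}=\beta(n,d^*)$. Below, "large" depends only on $\epsilon$.

*Part 1.* If $R_{\rm ML}\le\epsilon$, take the empty set $\mathcal A_{n+1}$. Otherwise, let $d_1$ be the smallest integer with $\beta(n,d_1)\le R_{\rm ML}-\epsilon/2$. Put

$$h=\lceil\log_2n\rceil+1,\qquad t=\lfloor\sqrt\epsilon\,n^{1/4}/2\rfloor,\qquad d=d_1+h+t^2.$$

For large $n$,

$$\beta(n,d)\ge R_{\rm ML}-\frac\epsilon2-\frac{1+h+t^2}{\sqrt n}\ge R_{\rm ML}-\epsilon>0.$$

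In particular $d\le n$. Since $d_1\ge d^*$, Lemma 4 and (2) give, for every $k\le n$,

$$\beta(k,d_1)\le\frac{\beta(n,d_1)}{\beta(n,d^*)}\,\beta(k,d^*)\le(1-\epsilon/2)\,I_{2^k}. \tag{10}$$

We verify (7) for an arbitrary arrangement. Let $2^{k-1}<|S|\le2^k$. If $k<d_1+h$, then $\mathcal R_{d_1+h}(S)=\{0\}$ by Lemma 3, and there is nothing to prove. Otherwise, Lemma 3 and (10) give

$$\dim\mathcal R_{d_1+h}(S)\le|S|\,\beta(k,d_1+h)\le|S|\,\beta(k-h,d_1)\le(1-\epsilon/2)\,|S|\,I_{2^{k-h}}.$$

The middle inequality holds because $h$ coin tosses contribute at most $h$ heads.

On the other hand, fewer than $2^{k-h}\le|S|/n$ channels of the list have capacity below $I_{2^{k-h}}$. Hence

$$I(S)\ge(1-1/n)\,|S|\,I_{2^{k-h}}.$$

For $n\ge4/\epsilon$, the last two displays imply (7) with $\eta=\epsilon/4$. Theorem 1 now gives the stated error bound for large $n$.

*Part 2.* Let $\mathcal A$ have rate $R\ge R_{\rm ML}+\epsilon$. Then $\beta(n,d^*)\le1-\epsilon$, so $d^*\ge n/4+2$ for large $n$, by the law of large numbers.

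By minimality of $d^*$, some $k$ satisfies $\beta(k,d^*-1)>I_{2^k}$. Necessarily $k\ge d^*-1$. Put $d=d^*-2$. For large $n$,

$$\beta(n,d)\le R_{\rm ML}+2n^{-1/2}\le(1-\epsilon/2)R.$$

Lemma 4 provides a set $S$ of $2^k$ positions whose subcode has dimension

$$D\ge\frac{2^k\beta(k,d)}{1-\epsilon/2}.$$

Since $d\le k-1$, we have $D\ge k+1\ge n/4$. Arrange $V_1,\dots,V_{2^k}$ on $S$. Then

$$I(S)\le2^kI_{2^k}\le2^k\beta(k,d)\le(1-\epsilon/2)D.$$

By Proposition 1, the probability of correct decoding is at most $\epsilon$ for large $n$. ∎

## V. The Universal Rate under Successive Cancellation Decoding

We now turn to the decoder considered in [4]. The idea is that, up to a factor polynomial in $n$, an index $s$ feels only the $2^{w(s)}$-th worst channel of the chain.

**Theorem 3.** For every $\epsilon\in(0,1)$ there is an $n_0$ such that the following hold for every $n\ge n_0$ and every chain.

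1. Some information set $\mathcal A$ has rate at least $R_{\rm SC}-\epsilon$ and satisfies $P_{\rm SC}(\mathcal A)\le1/N$.
2. Every information set $\mathcal A$ of rate at least $R_{\rm SC}+\epsilon$ satisfies $P_{\rm SC}(\mathcal A)\ge1-\epsilon$.

*Proof.* Put $k=\lceil5\log_2(6n)\rceil$, so that $2^{-2^{k/5}}\le N^{-6}$. Write $s=(a,b)$ with $a\in\{+,-\}^k$ and $b\in\{+,-\}^{n-k}$.

The first $k$ stages act separately on blocks of $2^k$ positions, labeled by $j\in\mathbb F_2^{n-k}$. Let $U_j^a$ be the channel they synthesize from block $j$. The last $n-k$ stages combine the $U_j^a$ into the synthetic channel $\mathbf W^s$.

Given $b$, a *minus face* is a set of blocks obtained by fixing the coordinates where $b$ has a plus sign. There are $2^{w(b)}$ minus faces, and they are disjoint. A *plus face* is obtained by fixing the other coordinates, and it contains $2^{w(b)}$ blocks.

For two channels with parameters $Z_1,Z_2$ and $T_1,T_2$, the polar transform satisfies

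$$Z^-\le Z_1+Z_2,\qquad Z^+=Z_1Z_2,\qquad T^-=T_1T_2,\qquad T^+\le T_1+T_2.$$

The first two relations are standard [1], [3]. The last two follow from the recursions for $\Delta$ in the proof of [4, Theorem 1], which give $T^+=\mathbb E\max(|\Delta_1|,|\Delta_2|)$. In particular $Z^+\le\min(Z_1,Z_2)$ and $T^-\le\min(T_1,T_2)$. Induction on the stages gives

$$Z(\mathbf W^s)\le\sum_{j\in\Gamma}Z(U_j^a)\qquad\text{for every minus face }\Gamma, \tag{11}$$

$$T(\mathbf W^s)\le\sum_{j\in\Gamma}T(U_j^a)\qquad\text{for every plus face }\Gamma. \tag{12}$$

Let $B=w(b)$ for a uniform $b$. By (3), $\mathbb EI_{2^B}\le R_{\rm SC}\le\mathbb EI_{2^{B+k}}$. The outer terms differ by

$$\sum_{\ell=1}^n(I_{2^\ell}-I_{2^{\ell-1}})\,\mathbb P[B<\ell\le B+k]\le\frac k{\sqrt{n-k}}, \tag{13}$$

which tends to zero.

*Part 1.* Take

$$\mathcal A=\bigl\{(a,b):\ Z\bigl(V_{2^{w(b)}}^{\,a}\bigr)\le N^{-6}\bigr\},$$

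where $V^a$ is the usual synthetic channel of $2^k$ copies of $V$. By Lemma 5 in the Appendix and (13), its rate is at least $R_{\rm SC}-\epsilon$ for large $n$.

Fix an arrangement and an index $s=(a,b)\in\mathcal A$. Only $2^{w(b)}-1$ members of the chain precede $V_{2^{w(b)}}$, so some minus face contains none of them. By (1), every block of this face has $Z(U_j^a)\le N^{-6}$. By (11), $Z(\mathbf W^s)\le N^{-5}$. The union bound over $\mathcal A$ completes this part.

*Part 2.* Call $(a,b)$ *weak* if $T\bigl(V^{\,a}_{2^{w(b)+k}}\bigr)\le N^{-3}$. Recall that $T\le\sqrt{1-Z^2}$. By Lemma 5 and (13), for large $n$ at most a fraction $R_{\rm SC}+\epsilon/2$ of the indices are not weak. Hence, for some $b$, the set $\mathcal A$ contains $h\ge\epsilon2^{k-1}$ weak indices with suffix $b$.

Arrange the first $2^{w(b)+k}$ members of the chain on a plus face of $b$. By (1) and (12), all $h$ indices then have $T(\mathbf W^s)\le N^{-2}$.

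Take these indices in decoding order. Let $E_r$ be the event that the first $r$ of them are decided correctly when the decoder is given all earlier inputs. The event $E_{r-1}$ is determined by the output of the $r$-th of these synthetic channels. Given that output, a decision is correct with probability at most $(1+|\Delta|)/2$. Therefore

$$\mathbb P[E_r]\le\tfrac12\mathbb P[E_{r-1}]+\tfrac12N^{-2}.$$

Successful SC decoding implies $E_h$, whose probability is at most $2^{-h}+N^{-2}$. This is at most $\epsilon$ for large $n$. ∎

The two codes also serve whole classes of channels, as in [4]. The proof of Theorem 2, part 1, uses only that, for each $m$, fewer than $m$ channel uses have capacity below $I_m$. The proof of Theorem 3, part 1, uses only that, for each $m$, fewer than $m$ channel uses fail to dominate $V_m$.

## VI. Application to Two Ordered Channels

Let $\Phi$ be the standard normal distribution function.

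**Corollary 1.** Fix B-DMCs $V\prec W$ with $0<I(V)<I(W)$. Let the list consist of $m$ copies of $V$ and $N-m$ copies of $W$.

1. If $\log_2m=n/2+\tau\sqrt n/2+o(\sqrt n)$ with $\tau\in\mathbb R$, then
$$R_{\rm SC}\to\Phi(\tau)\,I(V)+(1-\Phi(\tau))\,I(W).$$
2. If $\log_2m=n-c\sqrt n+o(\sqrt n)$ with $c\ge0$, then
$$R_{\rm ML}\to\min\bigl\{I(W),\ \Phi\bigl(\Phi^{-1}(I(V))+c\bigr)\bigr\}.$$

*Proof.* Here $I_{2^k}=I(V)$ if $2^k\le m$, and $I_{2^k}=I(W)$ otherwise. Part 1 follows from (3) and the central limit theorem.

Since $\beta(k,d)$ is nondecreasing in $k$, the conditions in (2) reduce to

$$\beta(n,d)\le I(W)\qquad\text{and}\qquad\beta(\lfloor\log_2m\rfloor,d)\le I(V).$$

For $d=\lceil n/2-u\sqrt n/2\rceil$, the two left sides tend to $\Phi(u)$ and $\Phi(u-c)$. Both conditions eventually hold if $\Phi(u)$ is below the claimed limit, and one eventually fails if $\Phi(u)$ is above it. ∎

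Both rates are nonincreasing in $m$, so the table in Section II follows. In particular, the rate $I(V)$ of [4] is optimal among all information sets and all decoders when, say, $m=\lceil N/n^{100}\rceil$.

This loss is caused by the polar generator matrix. When $m=o(N)$, there are only $2^{o(N)}$ ways to place the copies of $V$. Treat those positions as erased. A random linear code of any rate below $I(W)$ then has exponentially small error probability for each placement, so a single such code serves all placements.

**Example 1.** Let $W$ be the Z-channel with crossover probability $1/2$, and let $V$ be the binary symmetric channel with crossover probability $1/4$. By [4, Example 1], $V\prec W$, although $V$ is not degraded with respect to $W$. Here $I(V)\approx0.189$ and $I(W)\approx0.311$.

With $m=\lfloor\sqrt N\rfloor$, the best SC rate tends to the midpoint of these two values, which is $1/4$. With $m=\lfloor N^{3/4}\rfloor$, it tends to $I(V)$, while the best ML rate still tends to $I(W)$. In the regime $m=N2^{-c\sqrt n}$, ML decoding retains the rate $I(W)$ exactly when

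$$c\ge\Phi^{-1}(I(W))-\Phi^{-1}(I(V))\approx0.39.$$

## VII. Final Remarks

The closest earlier result is [4, Corollary 3]. Theorems 2 and 3 replace its rate by the optimal ones, in the settings stated there. Related questions have been studied in other models:

- The compound rates in [14] concern stationary channels under SC decoding.
- The universal constructions in [6], [15] change the code and also treat stationary channels.
- In [16], a fixed number of stationary parallel channels are permuted as wholes. In our model all $N$ channel uses are permuted individually.
- The effect of the arrangement is studied in [17], where the designer may choose it.

The Gaussian term in Corollary 1, part 1, has the same source as the one in the rate-dependent error analysis of [18], namely the binomial law of $w(s)$.

Reed–Muller codes were shown to achieve capacity on erasure channels in [7]. For symmetric channels this was shown under bit error in [8] and under block error in [9]. Recent developments include [19] and [20]. With identical channels, Theorem 1 and Lemma 3 recover the capacity theorem, and we claim no novelty for that case. To our knowledge, the cut-set theorem for arbitrary non-stationary sequences and the formulas (2) and (3) are new.

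Several ingredients have clear ancestors. Obtaining a weak estimate from an entropy inequality, boosting it over subsets of positions, and controlling the result by an orthogonal decomposition is the method of Abbe and Sandon [9], [10]. Comparing nested Reed–Muller codes is central in [8]. Multiplication by low-degree polynomials is used for algebraic decoding in [21], and the average over partitions in Lemma 1 is Hoeffding's device for U-statistics [22]. We have not been able to compare Lemma 1 with the full text of [19], and claim no priority over it for that lemma. What frees our argument from symmetry is that Lemma 1 compares two codes at the same position over the same channels. It can therefore be applied again after the reliable positions have been revealed.

Finally, the results have limits. They concern Arıkan's kernel with an information set fixed in advance. We give no efficient decoder attaining $R_{\rm ML}$, and we do not determine the SC rate for lists that are not chains. The transitions occur on the scale $\sqrt{\log N}$ in $\log m$, so the limits should not be read as estimates at practical block lengths.

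## Appendix

We need polarization to be fast uniformly in the channel. This is a known kind of estimate, and the proof below combines the ideas of [2] and [23].

**Lemma 5.** For every $\epsilon>0$ there is a $k_0$ such that, for all $k\ge k_0$ and every B-DMC $W$, a uniform $a\in\{+,-\}^k$ satisfies

$$\mathbb P\bigl[Z(W^a)\le2^{-2^{k/5}}\bigr]\ge I(W)-\epsilon,\qquad \mathbb P\bigl[1-Z(W^a)^2\le2^{-2^{k/5}}\bigr]\ge1-I(W)-\epsilon.$$

*Proof.* Let $Z_j=Z(W^{a_1\cdots a_j})$. With $Z=Z(W)$, we have

$$Z(W^+)=Z^2,\qquad Z\sqrt{2-Z^2}\le Z(W^-)\le2Z-Z^2.$$

The equality and the upper bound are from [1]. The lower bound is Jensen's inequality for $\sqrt{z_1^2+z_2^2-z_1^2z_2^2}$, which is convex in each variable on $[0,1]$. Consequently, each of the processes $Z_j$ and $1-Z_j^2$ is at most squared by one sign and at most doubled by the other.

The process $1-Z_j$ is a nonnegative submartingale, and a plus step changes it by $Z_j(1-Z_j)$. Hence

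$$\mathbb E(1-Z_{j+1})^2-\mathbb E(1-Z_j)^2\ge\tfrac12\,\mathbb E\bigl[Z_j^2(1-Z_j)^2\bigr].$$

Summing shows that some $j\le k/2$ has $\mathbb E[Z_j^2(1-Z_j)^2]\le4/k$. With probability at least $1-4/\sqrt k$, one of $Z_j$ and $1-Z_j^2$ is then at most $4k^{-1/4}$.

Condition on such a past, and follow that process. Let $u_\ell$ be its negative binary logarithm after $\ell$ further steps, and let $P_\ell$ be the number of squaring signs among these steps. By induction,

$$2^{-P_\ell}u_\ell\ge u_0-\sum_{r=1}^\ell2^{-P_r},\qquad u_0\ge\tfrac14\log_2k-2.$$

The sum has expectation at most $\sum_{r\ge1}(3/4)^r=3$. Markov's inequality gives $u_{k-j}\ge2^{P_{k-j}}$ with probability $1-o(1)$. Since $k-j\ge k/2$, also $P_{k-j}\ge k/5$ with probability $1-o(1)$. All these estimates are uniform in $W$.

Thus, with probability $1-o(1)$, one of the two events in the statement occurs. By the bounds $\log_2\frac2{1+Z}\le I\le\sqrt{1-Z^2}$ of [1], the first event implies $I(W^a)=1-o(1)$ and the second implies $I(W^a)=o(1)$. The identity $\mathbb EI(W^a)=I(W)$ now gives both probabilities. ∎
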